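# Hilbertian Convex Feasibility Problem: A Midpoint Proof of Strong Convergence under Chaotic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Combettes' theorem on the strong convergence of extrapolated parallel projections under chaotic control. The theorem concerns closed convex sets with a common point in a Hilbert space. It covers countable families which have a Slater point, a strongly regular point, or a common modulus of uniform convexity, and finite families which are polyhedral or contain a boundedly compact set. All cases are derived from a single induction based on the parallelogram law. Exact projections, required in three cases of the original theorem, are not needed.

**Key Words.** Chaotic iterations, Convex feasibility problem, Extrapolated projections, Fejér-monotone sequences, Hilbert spaces, Strong convergence.

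**AMS Classification.** 90C25, 65J05, 52A41.

## 1. Introduction

A common point of convex sets in a Hilbert space can be sought by repeatedly projecting onto them. The iterates need not converge strongly, even for two sets [11]. When the sets are selected in an arbitrary order, each one infinitely often, convergence was obtained for finite families in euclidean spaces in [1], [8], and [9], in the presence of a compact set in [6], and under geometric conditions in [13]. Combettes' main result on such chaotic iterations, Theorem 5.3 of [7], gives eight sufficient conditions for the strong convergence of a general parallel method.

The proof in [7] uses three convergence arguments. The Slater case is quoted from Theorem 2.16(iii) of [3]. For strongly regular and uniformly convex families, the orbit is shown to have finite length by means of an estimate and a theorem taken from [13]. For finite families, the orbit is trapped near a strong cluster point.

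The purpose of this paper is to replace all three by one observation. Let $c$ be a feasible point, and let $z$ be a point such that every set passing near $z$ contains the midpoint of $z$ and $c$. If a late iterate is close to $z$, the next one cannot be farther from that midpoint, and it cannot be much closer to $c$. These two constraints keep it close to $z$. Each of the eight conditions supplies such points $z$ in a few lines.

The problem and the method are those of [7].

**Definition 1.1.** Throughout, $\Xi$ is a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$, norm $\|\cdot\|$, and distance $d$. The sets $(S_i)_{i\in I}$ are closed and convex, $I$ is countable, and $S=\bigcap_{i\in I}S_i\neq\emptyset$. The *convex feasibility problem* asks for a point of $S$.

**Definition 1.2** [7]. Let $\delta,\varepsilon,\eta\in\,]0,1]$ and $a_0\in\Xi$. An orbit of the *extrapolated method of parallel projections (EMOPP)* is a sequence
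$$a_{n+1}=a_n+\lambda_n\Big(\sum_{i\in I_n}w_{i,n}P_{i,n}(a_n)-a_n\Big)\tag{1.1}$$
whose data obey the following rules for every $n\in\mathbb N$.

(a) $I_n$ is a nonempty finite subset of $I$.

(b) $P_{i,n}$ projects onto a closed convex set $S_{i,n}\supset S_i$ with $d(a_n,S_{i,n})\ge\eta\, d(a_n,S_i)$.

(c) The weights $(w_{i,n})_{i\in I_n}$ are nonnegative with sum $1$, and $w_{i,n}\ge\delta$ whenever $a_n\notin S_i$.

(d) $\varepsilon\le\lambda_n\le(2-\varepsilon)L_n$, where $L_n=1$ if $a_n\in\bigcap_{i\in I_n}S_i$, and otherwise
$$L_n=\frac{\sum_{i\in I_n}w_{i,n}\|P_{i,n}(a_n)-a_n\|^2}{\big\|\sum_{i\in I_n}w_{i,n}P_{i,n}(a_n)-a_n\big\|^2}.\tag{1.2}$$

**Remark 1.1.** The projections are *exact* if $S_{i,n}=S_i$ throughout. In [7] it is also assumed that $S_i\ne\Xi$ and that $\operatorname{card}I_n$ is bounded. Neither assumption is needed here.

Section 2 contains the convergence criterion. In Section 3 the limit is shown to be feasible under chaotic control, and in Section 4 the theorem is proved. Only elementary Hilbert space geometry is assumed.

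## 2. General Propositions

**Notations.** $B(a,r)$ is the closed ball with center $a$ and radius $r$, and $P_i$ is the projector onto $S_i$. We fix an orbit $(a_n)_{n\ge0}$ of EMOPP and write $d_n=\max_{i\in I_n}d(a_n,S_i)$.

The following are the only properties of EMOPP that will be used.

**Proposition 2.1.**

(i) *If $x\in\bigcap_{i\in I_n}S_i$, then $\|a_{n+1}-x\|\le\|a_n-x\|$.*

(ii) *$d_n\to0$.*

*Proof.* We show that, for $x\in\bigcap_{i\in I_n}S_i$,
$$\|a_n-x\|^2-\|a_{n+1}-x\|^2\ge\varepsilon^2\delta\eta^2d_n^2.\tag{2.1}$$
If $d_n=0$, then $a_{n+1}=a_n$ and this is clear. Otherwise put
$$u_i=a_n-P_{i,n}(a_n),\qquad u=\sum_{i\in I_n}w_{i,n}u_i,\qquad\sigma=\sum_{i\in I_n}w_{i,n}\|u_i\|^2.$$
By (b) and (c), $\sigma\ge\delta\eta^2d_n^2>0$. Since $x\in S_{i,n}$, the projection inequality gives $\langle a_n-x\mid u_i\rangle\ge\|u_i\|^2$, and so $\langle a_n-x\mid u\rangle\ge\sigma$. In particular $u\ne0$, and (d) gives $\lambda_n\|u\|^2\le(2-\varepsilon)\sigma$. As $a_{n+1}=a_n-\lambda_nu$, the left side of (2.1) equals
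$$\lambda_n\big(2\langle a_n-x\mid u\rangle-\lambda_n\|u\|^2\big)\ge\varepsilon^2\sigma.$$
This proves (2.1) and (i). For $x\in S$, the sequence $(\|a_n-x\|)_{n\ge0}$ therefore converges, and (2.1) gives (ii). □

Now fix $c\in S$. By Proposition 2.1(i), $\|a_n-c\|$ decreases to a limit $\ell\ge0$. For $r>0$, define
$$Z_r=\big\{z\in\Xi\ \big|\ (\forall i\in I)\ \ d(z,S_i)\le r\ \Rightarrow\ (z+c)/2\in S_i\big\}.\tag{2.2}$$

**Proposition 2.2.** *If $\liminf_n d(a_n,Z_r)=0$ for some $r>0$, then $(a_n)_{n\ge0}$ converges strongly.*

*Proof.* Let $\tau\in\,]0,r/2]$. Since $d_n\to0$ and $\|a_n-c\|\to\ell$, we can choose $N\in\mathbb N$ and $z\in Z_r$ such that $\sup_{n\ge N}d_n\le r/2$ and such that
$$\|a_n-z\|^2+\|a_n-c\|^2\le\ell^2+\tau^2\tag{2.3}$$
holds for $n=N$. Put $m=(z+c)/2$. By the parallelogram law, the left side of (2.3) equals $2\|a_n-m\|^2+\|z-c\|^2/2$.

Suppose that (2.3) holds for some $n\ge N$. Since $\|a_n-c\|\ge\ell$, we have $\|a_n-z\|\le\tau$. For every $i\in I_n$, it follows that $d(z,S_i)\le\tau+d_n\le r$, and hence $m\in S_i$. Proposition 2.1(i) gives $\|a_{n+1}-m\|\le\|a_n-m\|$, so (2.3) holds for $n+1$.

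By induction, $(a_n)_{n\ge N}\subset B(z,\tau)$. As $\tau$ is arbitrarily small, the orbit is a Cauchy sequence. □

**Remark 2.1.** Proposition 2.1 is the standard Fejér estimate; compare Proposition 2.1 and inequality (5.1) of [7]. The closest antecedent of Proposition 2.2 known to us is the trapping argument for finite families in Proposition 5.1(ii) of [7] (see also [8]). There the selected sets contain the center $z$ of the trap, which is a strong cluster point. Here they need only contain $(z+c)/2$, and $z$ may depend on $\tau$. For this reason neither a cluster point nor the finiteness of $I$ is required.

## 3. Control Scheme

**Definition 3.1.** The control is *chaotic* if every $i\in I$ belongs to $I_n$ for infinitely many $n$.

**Proposition 3.1.** *Under chaotic control, if $(a_n)_{n\ge0}$ converges strongly to $a$, then $a\in S$.*

*Proof.* Fix $i\in I$. For the infinitely many $n$ with $i\in I_n$, we have $d(a,S_i)\le\|a-a_n\|+d_n$, and the right side tends to $0$. □

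## 4. Strong Convergence

A set is *boundedly compact* if it meets every closed ball in a compact set. A *closed polyhedron* is an intersection of finitely many closed affine half-spaces.

**Definition 4.1** [12]. Let $f:\mathbb R_+\to\mathbb R_+$ be nondecreasing and vanish only at $0$. Then $(S_i)_{i\in I}$ is a family of *$f$-uniformly convex* sets if
$$(\forall i\in I)(\forall x,y\in S_i)\quad B\big((x+y)/2,\,f(\|x-y\|)\big)\subset S_i.\tag{4.1}$$

**Definition 4.2** [13]. Let $H_i(a)=\{h\in\Xi\mid\langle h-P_i(a)\mid a-P_i(a)\rangle=0\}$. A point $c\in S$ is *strongly regular* if, for all $\rho_1,\rho_2>0$, there is $\rho\ge0$ such that, for all $i\in I$ and $a,b\in\Xi$,
$$\|P_i(a)-c\|\ge\rho_1\ \text{ and }\ \|b-c\|\le\rho_2\quad\Rightarrow\quad d(b,H_i(a))\le\rho\,d(c,H_i(a)).\tag{4.2}$$

**Theorem 4.1.** *Let the control be chaotic, and assume one of the following:*

(i) *$S$ has nonempty interior.*

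(ii) *$(S_i)_{i\in I}$ has a strongly regular point.*

(iii) *$(S_i)_{i\in I}$ is a family of $f$-uniformly convex sets.*

(iv) *$I$ is finite and some $S_j$ is boundedly compact.*

(v) *$I$ is finite and $\Xi$ is finite-dimensional.*

(vi) *$I$ is finite and each $S_i$ is a closed affine subspace of finite codimension.*

(vii) *$I$ is finite and each $S_i$ is a closed affine half-space.*

(viii) *$I$ is finite and each $S_i$ is a closed polyhedron.*

*Then each orbit of EMOPP has a strong limit, which belongs to $S$.*

*Proof.* Take $c\in S$, interior to $S$ in case (i) and strongly regular in case (ii). If $\ell=0$, then $a_n\to c$, so assume $\ell>0$. By Propositions 2.2 and 3.1, it suffices to find $r>0$ such that $Z_r$ contains either the orbit or one of its strong cluster points.

*Cases (i)–(iii).* We show that, for the value of $r$ given below, $Z_r$ contains every $z$ with $\|z-c\|\ge\ell$, and hence the orbit. Take such a $z$ and an index $i$ with $d(z,S_i)\le r$. Put
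$$x=P_i(z),\qquad y=(x+c)/2\in S_i,\qquad m=(z+c)/2.$$
Then $\|z-x\|\le r$ and $\|m-y\|\le r/2$. We must prove that $m\in S_i$.

(i) Choose $r$ with $B(c,r)\subset S$. Then $m$ is the midpoint of $x$ and $c+z-x$, both of which lie in $S_i$.

(ii) Take $\rho$ as in (4.2) for $(\rho_1,\rho_2)=(\ell/4,1)$, and choose $r\in\,]0,\ell/2]$ with $\rho r<1$. Suppose that $m\notin S_i$. Then $H=H_i(m)$ is a hyperplane which separates $m$ from $S_i$, so it meets the segment $[m,y]$. Since $c$ and $x$ lie on the same side of $H$,
$$d(c,H)\le d(c,H)+d(x,H)=2d(y,H)\le r.$$
Moreover, $\|P_i(m)-c\|\ge\|m-c\|-\|m-y\|\ge\ell/4$. Thus (4.2) gives $d(b,H)\le\rho r<1$ for every $b\in B(c,1)$. This is false for the point $b$ reached from $c$ by a unit step normal to $H$ and away from it.

(iii) Choose $r=\min\{\ell/2,f(\ell/2)\}$. Then $\|x-c\|\ge\ell/2$, and so $m\in B(y,f(\|x-c\|))\subset S_i$.

*Cases (iv)–(viii).* Since $I$ is finite, every $z\in\Xi$ lies in some $Z_r$. Indeed, take $r>0$ smaller than all the nonzero numbers $d(z,S_i)$. Then $d(z,S_i)\le r$ forces $z\in S_i$, and hence $(z+c)/2\in S_i$. It remains to find a strong cluster point of the orbit, which is bounded.

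(iv), (v) In both cases some $S_j$ is boundedly compact. Along the infinitely many $n$ with $j\in I_n$, we have $\|a_n-P_j(a_n)\|\le d_n\to0$. These points $P_j(a_n)$ form a bounded sequence in $S_j$. They have a strong cluster point, which is also one of the orbit.

(vi)–(viii) In all three cases the sets are defined by finitely many inequalities $\langle\cdot\mid b_k\rangle\le\kappa_k$. Let $W$ be the span of all the $b_k$, so that $c+W^\perp\subset S$. By Proposition 2.1(i) with $x=c+v$,
$$(\forall v\in W^\perp)\quad 2\langle a_n-a_{n+1}\mid v\rangle\le\|a_n-c\|^2-\|a_{n+1}-c\|^2.$$
A linear functional which is bounded above on a subspace vanishes on it, so $a_n-a_{n+1}\in W^{\perp\perp}=W$. The orbit thus lies in the finite-dimensional affine space $a_0+W$ and has a strong cluster point. □

**Remark 4.1.** Theorem 5.3 of [7] is Theorem 4.1 with exact projections assumed in (ii), (iii), and (viii). As reported in [7], cases (i)–(iii) are due to Ottavy [13] for exact projections and $\lambda_n\le L_n$. The usual proof of (i) shows that $\sum_n\|a_{n+1}-a_n\|<+\infty$. It goes back to Raik [14], and recent versions appear in Remark 3 of [5] and Corollary 4.7 of [2]. The proof above makes no estimate of the step lengths.

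**Remark 4.2.** The device in (i), making a nearly feasible point feasible by moving it toward an interior point, is classical [10]. The cluster points in (iv)–(viii) are found as in [7], except that the inclusion of the orbit in $a_0+W$ is deduced from Fejér monotonicity with respect to an affine subspace. That deduction is also standard [4, Chapter 5].

We close by showing that one modulus $f$ must serve all the sets in (iii). For finitely many uniformly convex sets this is automatic, since one can take the minimum of their moduli. The example adapts Example 4.1 of [7], which builds on [6], and is not needed for the proof.

**Example 4.1.** Identify the euclidean plane with $\mathbb C$. Let $(\alpha_k)_{k\ge0}$ consist of $2^q$ copies of $2\pi/2^q$ for $q=3,4,\dots$ in turn. Put $b_0=1$ and $b_{k+1}=b_ke^{\mathrm i\alpha_k}\cos^2\alpha_k$. Since $\sum_k\alpha_k^2<+\infty$, the moduli $|b_k|$ decrease to a positive limit. The sequence $(b_k)_{k\ge0}$ winds around $0$ indefinitely and therefore diverges.

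As $\langle b_k-b_{k+1}\mid b_{k+1}\rangle>0$, a large enough disc $S_k$ with boundary point $b_{k+1}$ and outer normal $b_k-b_{k+1}$ at that point contains $0$. Then $P_k(b_k)=b_{k+1}$. Moreover, $S_k$ contains the segment $[0,b_{k+1}]$, and hence infinitely many $b_j$.

Start at $b_0$ and project exactly onto one disc at a time, with $\lambda_n=1$. At $b_j$, first select those of $S_0,\dots,S_{j-1}$ which contain $b_j$, and then select $S_j$. The control is chaotic and each disc is uniformly convex, but the orbit diverges.

## References

1. Aharoni R, Censor Y (1989) Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. Linear Algebra Appl 120:165–175
2. Arakcheev A, Bauschke HH (2025) Fejér and Fejér* monotonicity: new results and limiting examples. arXiv:2512.17039
3. Bauschke HH, Borwein JM (1996) On projection algorithms for solving convex feasibility problems. SIAM Rev 38:367–426
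4. Bauschke HH, Combettes PL (2017) Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham
5. Borodin PA, Kopecká E (2023) Convergence of remote projections onto convex sets. arXiv:2312.17574
6. Bruck RE (1982) Random products of contractions in metric and Banach spaces. J Math Anal Appl 88:319–332
7. Combettes PL (1997) Hilbertian convex feasibility problem: convergence of projection methods. Appl Math Optim 35:311–330
8. Elsner L, Koltracht I, Neumann M (1992) Convergence of sequential and asynchronous nonlinear paracontractions. Numer Math 62:305–319
9. Flåm SD, Zowe J (1990) Relaxed outer projections, weighted averages, and convex feasibility. BIT 30:289–300
10. Gubin LG, Polyak BT, Raik EV (1967) The method of projections for finding the common point of convex sets. USSR Comput Math and Math Phys 7:1–24
11. Hundal HS (2004) An alternating projection that does not converge in norm. Nonlinear Anal 57:35–61
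12. Levitin ES, Polyak BT (1966) Convergence of minimizing sequences in conditional extremum problems. Soviet Math Dokl 7:764–767
13. Ottavy N (1988) Strong convergence of projection-like methods in Hilbert spaces. J Optim Theory Appl 56:433–461
14. Raik E (1969) A class of iterative methods with Fejér-monotone sequences. Eesti NSV Tead Akad Toimetised Füüs-Mat 18:22–26
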